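# Reference Complexity of Likelihood Training for Structured Prediction: A Square-Root Law for Token Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax Q-distribution maximum likelihood (SQDML) trains a model on targets computed from reference outputs. As the number $k$ of references per input grows, the most probable output approaches the Bayes decision. We ask how many references *any* method of this kind needs, given infinitely many inputs, an unrestricted model and a worst-case data distribution.

Consider token accuracy on sequences of length $L$ over a fixed tag set, and let $0<\varepsilon\le 1/15$. If the target must equal the references whenever they all agree, then $\Theta(\min\{L,\sqrt L/\varepsilon\})$ references are necessary and sufficient for Bayes regret $\varepsilon$. Below a constant fraction of this threshold, the largest probability that a method with regret $\varepsilon$ can give to a unanimous reference is $\exp(-\Theta(L/(1+k\varepsilon^2)))$. SQDML is far from this limit. On binary tags at temperature $\tau$, its worst-case regret tends to $1$ whenever $k=o(\min\{L,1/\tau\})$.

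For fixed $\varepsilon$, we also show that $O(\sqrt{\log N})$ references suffice for every normalized positive semidefinite reward on $N$ outputs, including F1 and attachment score. Some metric losses require $\Omega(\log N)$. Our square-root constructions are not computationally efficient.

## 1 Introduction

A structured predictor is commonly trained by likelihood, decoded by searching for its mode, and evaluated by a task-specific reward. These steps can conflict. The mode of the data distribution can have poor token accuracy (Dembczyński et al., 2010), and it is often an inadequate translation (Eikema & Aziz, 2020). One remedy is to change the decoder (Kumar & Byrne, 2004). Another is to change the training target, as in reward augmented maximum likelihood (RAML; Norouzi et al., 2016).

Ma et al. (2017) justified the second remedy through the softmax Q-distribution, whose mode is the Bayes decision. They showed that RAML approximates this distribution, and they proposed SQDML to estimate it from several references per input. They also observed that high temperature reduces the approximation error but makes the target uninformative. Cheng & Duchi (2025) studied generalized majority vote, which is SQDML at zero temperature up to tie-breaking. Their guarantees cover a wide class of surrogate losses and use a number of references that is at least of order $\log N$, where $N$ is the number of outputs.

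For sequences, $\log N$ is proportional to the length. These works leave open whether so many references are needed, and whether a better target could avoid the loss of information (§2).

We make three contributions. (1) For token accuracy over a fixed tag set, we determine the optimal trade-off between references, regret and target sharpness up to constant factors (§3.1, §3.3). Sharp targets need $\Theta(\min\{L,\sqrt L/\varepsilon\})$ references. (2) For all normalized positive semidefinite rewards and fixed regret, we reduce the sufficient number of references from $O(\log N)$ to $O(\sqrt{\log N})$, with one hard label per input (§3.2). (3) We give examples showing that SQDML cannot achieve this saving by tuning its temperature, and that no method achieves it for all rewards (§4). All results concern the population limit with an unrestricted model.

## 2 Background

### 2.1 Notations

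The output space $\mathcal Y$ has $N\ge2$ elements. The reward satisfies $r(z,y)\in[0,1]$ and $r(y,y)=1$. We fix an input and write $P$ for the conditional distribution of its references. The conditional reward and the regret of an output $z$ are
$$R_P(z)=\mathbb E_{Y\sim P}\,r(z,Y),\qquad \Delta_P(z)=\max_w R_P(w)-R_P(z).$$
For a tuple $s=(y^1,\dots,y^k)$, we define $R_s$ and $\Delta_s$ from its empirical distribution. *Token accuracy* is the reward $r(z,y)=\frac1L\sum_i\mathbb I(z_i=y_i)$ on $\mathcal Y=\{1,\dots,V\}^L$, where $V\ge2$.

Logarithms are natural, and $0<\varepsilon\le1/15$ throughout.

### 2.2 Likelihood Training with $k$ References

A **$k$-reference rule** assigns a target distribution $K(\cdot\mid s)$ on $\mathcal Y$ to each tuple $s\in\mathcal Y^k$. Each input comes with independent references $S\sim P^k$, and the model minimizes cross-entropy against $K(\cdot\mid S)$. Over an unrestricted model, the population minimizer is
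$$Q_K^P(z)=\mathbb E_{S\sim P^k}\,K(z\mid S).$$
We evaluate a rule by its **regret** and its **defect**:
$$\operatorname{Reg}(K)=\sup_P\ \max_{z\in\arg\max Q_K^P}\Delta_P(z),\qquad D(K)=\max_y\ \log\frac1{K(y\mid y,\dots,y)}.$$

A rule is **unanimous** if $D(K)=0$: when all annotators give the same output, that output is the target. A rule is **deterministic** if every target is a single label.

### 2.3 RAML and SQDML

SQDML is the rule
$$K_\tau(z\mid s)\propto\exp(R_s(z)/\tau). \tag{1}$$
At $\tau=0$ we take the uniform distribution on the maximizers of $R_s$ and call the rule *majority vote*. RAML averages single-reference targets. For every $k$, it therefore has the same population minimizer as (1) with $k=1$.

Majority vote has regret at most $\varepsilon$ once $k>2\varepsilon^{-2}\log N$. Indeed, by Hoeffding's inequality, an output with regret above $\varepsilon$ maximizes $R_S$ with probability at most $e^{-k\varepsilon^2/2}<1/N$, so it cannot be a mode.

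For token accuracy, two elementary rules have zero regret.

- The *linear rule* $K(z\mid s)=r(z,y^1)/V^{L-1}$ gives $Q_K^P\propto R_P$. It uses one reference and has defect $(L-1)\log V$.
- The *diagonal rule* copies token $i$ from reference $i$, so $Q_K^P$ is the product of the token marginals. It is deterministic and unanimous, but uses $L$ references.

**Open Problems in SQDML.** Three questions arise: i) how few references can a unanimous rule use; ii) how large must the defect be when there are fewer; iii) does SQDML attain these limits?

## 3 Reference Complexity of the Bayes Decision Rule

We first state a lower bound for all rules (§3.1) and then give constructions (§3.2). We combine the two in §3.3 and compare them with earlier work in §3.4.

### 3.1 A Lower Bound for Every Rule

**Theorem 1.** *For token accuracy, let $K$ be a $k$-reference rule with $\operatorname{Reg}(K)\le\varepsilon$. Then for all $y,z\in\mathcal Y$,*
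$$K(z\mid y,\dots,y)\ \le\ 4^k\exp\left(-\frac{L}{200\,(1+900k\varepsilon^2)}\right). \tag{2}$$

The proof (Appendix A.1) compares two small probabilities. If $P(y)\ge1/4$, all references equal $y$ with probability at least $4^{-k}$. The mode must outweigh whatever this event contributes to any one output.

On the other hand, when many tokens have biases of order $\varepsilon$, no rule can always concentrate more than $\exp(-\Omega(L/(1+k\varepsilon^2)))$ on a single good output. For a unanimous rule, the two exponents meet at $k\asymp\min\{L,\sqrt L/\varepsilon\}$.

### 3.2 Rules for Kernel Rewards

We call $r$ a **kernel reward** if $r(z,y)=\langle\phi(z),\phi(y)\rangle$ for unit vectors $\phi(y)\in\mathbb R^N$. For the best dependence on $\varepsilon$, we also use the condition
$$|r(z,w)-r(y,w)|\le4\,(1-r(z,y))\quad\text{for all }y,z,w. \tag{3}$$

Token accuracy and unlabeled attachment score are kernel rewards, by one-hot encoding. They satisfy (3) because $1-r$ is a metric.

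The F1 score between sets of entities, with $\mathrm{F1}(\emptyset,\emptyset)=1$, also has both properties. For nonempty sets,
$$\mathrm{F1}(A,B)=2\int_0^\infty e^{-t|A|}e^{-t|B|}\,|A\cap B|\,dt,$$
which is positive semidefinite, and the empty set is orthogonal to all others. For (3), write $\mathrm{F1}=2J/(1+J)$, where $J$ is the Jaccard similarity. This function of $J$ is 2-Lipschitz, $1-J$ is a metric, and $1-J\le2(1-\mathrm{F1})$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every kernel reward.*

*(a) If $k\ge1280/\varepsilon^2$, some rule has regret at most $\varepsilon$ and defect at most $C\left(\frac{\log N}{k\varepsilon^2}+\log k\right)$.*

*(b) If $k\ge C\varepsilon^{-2}\left(\sqrt{\log N}+\log\frac1\varepsilon\right)$, some deterministic unanimous rule has regret at most $\varepsilon$. Its label $z$ on each tuple $s$ satisfies $\Delta_s(z)\le\varepsilon/2$.*

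*(c) If (3) holds and $k\ge C\left(\sqrt{\log N}/\varepsilon+1/\varepsilon^2\right)$, some deterministic unanimous rule has regret at most $\varepsilon$.*

The construction (Appendix A.2) maps each tuple to a list of at most $M$ outputs, where $\log M$ is roughly $\log N/(k\varepsilon^2)$. The lists are coordinated so that, for every $P$, one output appears in the list with probability at least $3/5$. This output collects mass of order $1/M$, whereas accidental agreement on a bad reference has probability exponentially small in $k$. For fixed $\varepsilon$, the good output wins once $k$ exceeds a multiple of $\log M$.

### 3.3 The Optimal Trade-off for Token Accuracy

**Corollary 3.** *Fix $V$ and let $\kappa=\min\{L,\sqrt L/\varepsilon\}$. For token accuracy, let $D^*$ be the infimum of $D(K)$ over $k$-reference rules with regret at most $\varepsilon$. Then*
$$D^*=\Theta\left(\frac{L}{1+k\varepsilon^2}\right)\ \text{ if }k\le\frac{\kappa}{2000},\qquad D^*=0\ \text{ if }k\ge C_V\,\kappa,$$
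*with constants depending only on $V$. In the second case a deterministic rule attains $D^*$. In particular, the least number of references for a unanimous rule with regret at most $\varepsilon$ is $\Theta(\kappa)$.*

The proof is in Appendix A.3. This answers questions i) and ii). For fixed $\varepsilon$, the optimal defect decreases like $L/k$ until it is of order $\sqrt L$. A further constant factor in $k$ brings it to zero.

### 3.4 Analysis and Discussion

**Relation to earlier work.** The closest quantitative result comes from list replicability (Dixon et al., 2023). Chen et al. (2026) show that estimating $d$ coin biases to $\ell_\infty$ error $\varepsilon$, with outputs confined with high probability to a list of size $M\in[d+1,2^d]$, takes $\tilde\Theta(d^2/(\varepsilon^2\log M))$ tosses. With $k$ tosses per coin, this is the exponent $d/(k\varepsilon^2)$ that appears above.

Their theorem concerns independent coins and worst-coordinate error, and it has logarithmic gaps. We treat dependent tokens, general kernels and average regret, and our bounds for token accuracy match up to constants. The square-root threshold arises from the competition with unanimous tuples, which is absent from their problem.

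Several of our tools are borrowed.

- Yoshida et al. (2023) explain how rare low-entropy outputs can take over a mode.
- Bogdanov & Mossel (2011) use hypercontractivity to bound agreement probabilities, as we do in Theorem 1.
- Our lists adapt the sampling protocol of Braverman & Rao (2011), with the randomness fixed in the manner of Newman (1991). Bun et al. (2023) also use correlated sampling to obtain stability.
- Extracting randomness from the order of a sample goes back to von Neumann and to Elias (1972).

**Scope.** Theorem 1 does not constrain minimum Bayes risk decoding, or restricted models such as those that predict each token independently. Our constants are large, so the results describe scaling and do not give advice for a particular dataset.

The lists in Theorem 2 come from an existence argument. The deterministic rules depend on the order of the references; averaging over orders gives symmetric randomized rules with the same regret and defect. Unlike the rule in (b), the rule in (c) may produce labels of low reward, and only its mode is guaranteed to be good.

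## 4 Examples

### 4.1 SQDML on Binary Tagging

The answer to question iii) is negative.

**Theorem 4.** *Consider token accuracy with $V=2$. Let $\tau\ge0$ and $0<\alpha<1/5$. If*
$$k<\frac{\alpha}{320\log(1/\alpha)}\,\min\{L,1/\tau\},$$
*then $\operatorname{Reg}(K_\tau)\ge1-5\alpha$. Moreover, $D(K_\tau)\ge L\log2-1/(2\tau)$ for every $k$ and $\tau>0$.*

The proof is in Appendix B.1. Together with §2.3, it shows that majority vote needs $\Theta(L)$ references at fixed $\varepsilon$, while the best unanimous rule needs $\Theta(\sqrt L)$.

Tuning the temperature does not close this gap. If $k=o(L)$ and the regret of SQDML stays bounded away from 1, then $1/\tau=O(k)$. Its defect is then at least $L\log2-O(k)$, which is asymptotically that of the uniform target. Taking $k=1$ also shows that the worst-case regret of RAML tends to 1 as $\min\{L,1/\tau\}\to\infty$, however many references it receives.

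### 4.2 A Metric Loss with No Square-Root Saving

**Theorem 5.** *For every $L\ge4$, there is a reward on $N=2^L+2L+1$ outputs such that $1-r$ is a metric and every unanimous rule with regret at most $1/15$ uses $k\ge L/30$ references.*

The proof is in Appendix B.2. This reward satisfies (3), so the kernel assumption in Theorem 2(b) and (c) cannot be dropped. At fixed $\varepsilon$, the $O(\log N)$ guarantee of majority vote is optimal among unanimous rules in the worst case over all rewards.

## 5 Conclusion

For token accuracy over a fixed tag set, we determined how far a change of training target can improve on RAML and SQDML in the population limit. Unanimous rules need $\Theta(\min\{L,\sqrt L/\varepsilon\})$ references, which at fixed regret is quadratically fewer than majority vote needs on binary tags. It remains open whether a polynomial-time rule attains this rate, and what the rate is for BLEU.

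## References

- A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.
- M. Braverman and A. Rao. Information equals amortized communication. *FOCS*, 2011.
- M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- M. Chen, A. Bastan, A. Pavan and N. V. Vinodchandran. The price of list replicability: Tight bounds for bias estimation. arXiv:2611.04532, 2026.
- C. Cheng and J. Duchi. Some robustness properties of label cleaning. arXiv:2509.11379, 2025.
- K. Dembczyński, W. Waegeman, W. Cheng and E. Hüllermeier. Regret analysis for performance metrics in multi-label classification. *ECML PKDD*, 2010.
- P. Dixon, A. Pavan, J. Vander Woude and N. V. Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240, 2023.
- B. Eikema and W. Aziz. Is MAP decoding all you need? arXiv:2005.10283, 2020.
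- P. Elias. The efficient construction of an unbiased random sequence. *Ann. Math. Statist.*, 1972.
- S. Kumar and W. Byrne. Minimum Bayes-risk decoding for statistical machine translation. *HLT-NAACL*, 2004.
- X. Ma, P. Yin, J. Liu, G. Neubig and E. Hovy. Softmax Q-distribution estimation for structured prediction: A theoretical interpretation for RAML. arXiv:1705.07136, 2017.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.
- M. Norouzi et al. Reward augmented maximum likelihood for neural structured prediction. *NIPS*, 2016.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- D. Yoshida, K. Goyal and K. Gimpel. MAP's not dead yet. arXiv:2311.08817, 2023.

# Appendix

## A Reference Complexity of the Bayes Decision Rule

We use Hoeffding's inequality and the following Chernoff bounds. If $X$ is binomial or Poisson with mean $\mu$, and $0<\zeta\le1$, then
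$$\Pr[X\le(1-\zeta)\mu]\le e^{-\zeta^2\mu/2},\qquad \Pr[X\ge(1+\zeta)\mu]\le e^{-\zeta^2\mu/3}.$$

We also use Gaussian hypercontractivity in its two-function form (Nelson, 1973; O'Donnell, 2014, Ch. 11). Let $U,U'$ be jointly Gaussian standard vectors with $\mathbb E[U_iU'_j]=\rho\,\mathbb I(i=j)$, where $0\le\rho\le1$. Then for nonnegative measurable $f,h$,
$$\mathbb E[f(U)h(U')]\le\|f(U)\|_{1+\rho}\,\|h(U')\|_{1+\rho}. \tag{4}$$

### A.1 Proof of Theorem 1

Fix $y$, and choose $y'$ differing from $y$ in every position. For $v\in\mathbb R^L$, let $\operatorname{sgn}(v)\in\mathcal Y$ have $i$-th token $y_i$ if $v_i>0$ and $y'_i$ otherwise. For $\theta\in\mathbb R^L$, let $\mu_\theta$ be the law of $\operatorname{sgn}(\theta+g)$, where $g\sim\mathcal N(0,I)$. Define
$$P_\theta=\tfrac14\delta_y+\tfrac14\delta_{y'}+\tfrac12\mu_\theta.$$
Write $Q_\theta=Q_K^{P_\theta}$, and let $z(\theta)$ be its first mode in a fixed ordering of $\mathcal Y$. Since $P_\theta(y)\ge1/4$, every $z$ and $\theta$ satisfy
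$$Q_\theta(z(\theta))\ge Q_\theta(z)\ge4^{-k}K(z\mid y,\dots,y). \tag{5}$$
We now draw $\theta\sim\mathcal N(0,a^2I)$, with $a=30\varepsilon\le2$, and bound the expectation of the left side.

*Each output is rarely the mode.* Fix $z$. Put $\xi_i=1$ if $z_i=y_i$ and $\xi_i=-1$ otherwise. Call position $i$ adverse if $\xi_i\theta_i\le-a/2$. Positions are adverse independently, each with probability $\Phi(-1/2)>0.3$, where $\Phi$ is the standard normal distribution function.

At an adverse position, the marginal probability of $z_i$ under $P_\theta$ falls short of the largest marginal by at least
$$\tfrac12\big(2\Phi(a/2)-1\big)\ge\tfrac a4\big(2\Phi(1)-1\big)\ge\tfrac a6.$$
Here we used the concavity of $\Phi$ on $[0,1]$. More than $L/5$ adverse positions therefore force $\Delta_{P_\theta}(z)>a/30=\varepsilon$, and hence $z(\theta)\ne z$. By Hoeffding's inequality,
$$\pi_z:=\Pr[z(\theta)=z]\le e^{-L/50}. \tag{6}$$

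*The rule rarely hits the mode.* Generate the references $S$ from $\theta+g^1,\dots,\theta+g^k$ and independent mixture choices. Then draw $Z\sim K(\cdot\mid S)$.

Let $\bar g$ be the average of the $g^j$, and put $X=\theta+\bar g$. The residuals $g^j-\bar g$ are jointly independent of $(\theta,X)$, and $\theta+g^j=X+(g^j-\bar g)$. Consequently $\Pr[Z=z\mid\theta,X]=h_z(X)$ for functions $h_z\ge0$ with $\sum_zh_z=1$.

After rescaling, $(\theta,X)$ is a pair as in (4), with $1-\rho^2=1/(1+ka^2)$. Put $\gamma=1/(1+\rho)$ and $\nu_z=\mathbb E\,h_z(X)$. By (4) and $h_z\le1$,
$$\mathbb E\,Q_\theta(z(\theta))=\sum_z\mathbb E\big[\mathbb I(z(\theta)=z)\,h_z(X)\big]\le\sum_z\pi_z^\gamma\nu_z^\gamma\le\big(\max_z\pi_z\big)^{2\gamma-1}\sum_z\pi_z^{1-\gamma}\nu_z^\gamma.$$
The last sum is at most 1 by Hölder's inequality. Also,
$$2\gamma-1=\frac{1-\rho^2}{(1+\rho)^2}\ge\frac1{4(1+900k\varepsilon^2)}.$$
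Combining these bounds with (5) and (6) gives (2). ∎

### A.2 Proof of Theorem 2

**Lemma 6.** *Let $r$ be a kernel reward and let $k\ge1280/\varepsilon^2$. There are an integer $M\ge12$ and nonempty lists $\Lambda(s)\subseteq\mathcal Y$, which do not depend on the order of $s$, with the following properties.*

1. *$|\Lambda(s)|\le M$ and $\log M\le C_0\left(\frac{\log N}{k\varepsilon^2}+\log k\right)$, where $C_0$ is an absolute constant.*
2. *Every $z\in\Lambda(s)$ has $\Delta_s(z)\le\varepsilon/2$, and $y\in\Lambda(y,\dots,y)$ for every $y$.*
3. *For every $P$, some output $z_P$ satisfies $\Pr[z_P\in\Lambda(S)]\ge3/5$.*
4. *If $\Delta_P(z)>\varepsilon$, then $\Pr[z\in\Lambda(S)]\le e^{-k\varepsilon^2/8}$.*

*Proof.* Write $m_s=\frac1k\sum_j\phi(y^j)$ and $\sigma=\varepsilon/(80\sqrt{2\log N})$. Let $G_s$ be the law of
$$Z=\arg\max_z\ \langle\phi(z),m_s+\sigma g\rangle,\qquad g\sim\mathcal N(0,I),$$
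with ties broken in a fixed order. If $z^*$ maximizes $R_s$, then $\Delta_s(Z)\le\sigma\langle\phi(Z)-\phi(z^*),g\rangle$. The expected maximum of $N$ standard Gaussians is at most $\sqrt{2\log N}$, so $\mathbb E\,\Delta_s(Z)\le\varepsilon/80$. By Markov's inequality,
$$G_s\{z:\Delta_s(z)>\varepsilon/4\}\le1/20. \tag{7}$$

*Close tuples.* Call $s,t\in\mathcal Y^k$ close if $\|m_s-m_t\|^2\le20/k$. For a close pair and every $z$,
$$|\Delta_s(z)-\Delta_t(z)|\le2\|m_s-m_t\|\le\varepsilon/4.$$
By data processing,
$$\mathrm{KL}(G_t\|G_s)\le\frac{\|m_s-m_t\|^2}{2\sigma^2}\le\lambda:=\frac{10}{k\sigma^2}.$$
Under $G_t$, the negative part of $\log(G_t/G_s)$ has mean at most $\mathbb E_{G_t}[G_s/G_t]\le1$. Its positive part therefore has mean at most $\lambda+1$.

Put $\Gamma=e^{20(\lambda+1)}$ and
$$B(t,s)=\{z:\ \Delta_s(z)\le\varepsilon/2,\ \ G_t(z)\le\Gamma G_s(z)\}.$$
Markov's inequality and (7), applied to $t$, give $G_t(B(t,s))\ge9/10$ for every close pair.

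*One sample for all tuples.* Let $n=1200\,k\log N$. Draw a Poisson process of points $(z,u)\in\mathcal Y\times[0,\infty)$, with unit rate on each half-line. Let $\Pi_t$ consist of the points with $u\le nG_t(z)$. Let $\Pi_s^+$ consist of those with $u\le n\Gamma G_s(z)$. We require that:

- $|\Pi_t|\le1.1n$ for every $t$;
- $|\Pi^+_s|\le2n\Gamma$ for every $s$;
- for every close pair $(t,s)$, at least $0.8n$ points of $\Pi_t$ have $z\in B(t,s)$.

These counts are Poisson, with means $n$, $n\Gamma$ and at least $0.9n$, respectively. Each requirement fails with probability at most $e^{-n/300}=N^{-4k}$. There are at most $3N^{2k}$ requirements, and $3N^{-2k}<1$. We may therefore fix a realization that satisfies all of them.

Let $\Lambda(s)$ contain every $z$ that occurs in $\Pi_s^+$ and has $\Delta_s(z)\le\varepsilon/2$. If $s=(y,\dots,y)$, add $y$ to the list. By the definition of $B(t,s)$,
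$$(z,u)\in\Pi_t\ \text{ and }\ z\in B(t,s)\quad\Longrightarrow\quad z\in\Lambda(s). \tag{8}$$
Taking $t=s$ shows that the lists are nonempty. They do not depend on the order of $s$, and property 2 holds by construction.

Property 1 holds with $M=\lceil2n\Gamma\rceil+1$. Indeed, $\lambda=O(\log N/(k\varepsilon^2))$ and $\log(k\log N)\le2\log k+(\log N)/k$.

*Property 3.* Independent tuples $S,T\sim P^k$ satisfy $\mathbb E\|m_S-m_T\|^2\le2/k$, so they are close with probability at least $9/10$. Hence some fixed $t$ is close to $S$ with probability at least $9/10$. On that event, (8) shows that at least a fraction $8/11$ of the points of $\Pi_t$ have their output in $\Lambda(S)$. Averaging over $\Pi_t$ yields an output whose inclusion probability is at least $\frac9{10}\cdot\frac8{11}>\frac35$.

*Property 4.* Let $z^*$ maximize $R_P$. The event $z\in\Lambda(S)$ implies $R_S(z^*)-R_S(z)\le\varepsilon/2$. The left side is an average of $k$ independent variables in $[-1,1]$ with mean above $\varepsilon$. Hoeffding's inequality gives the bound. ∎

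**Lemma 7.** *If the most frequent entry of $s\in\mathcal Y^k$ occurs $n_1$ times, then $s$ has at least $2^{k-n_1}$ distinct orderings.*

*Proof.* Let $n_1\ge n_2\ge\cdots$ be the multiplicities. The number of orderings is
$$\prod_{j\ge2}\binom{n_1+\dots+n_j}{n_j}\ge\prod_{j\ge2}\binom{2n_j}{n_j}\ge\prod_{j\ge2}2^{n_j}=2^{k-n_1}.\qquad∎$$

**Proof of Theorem 2(a).** Define
$$K_{\rm pad}(z\mid s)=\frac{\mathbb I(z\in\Lambda(s))}M+\frac1N\left(1-\frac{|\Lambda(s)|}M\right).$$
The second term does not depend on $z$, so the modes are the maximizers of $\Pr[z\in\Lambda(S)]$. By properties 3 and 4, they have regret at most $\varepsilon$. By property 2, the defect is at most $\log M$. ∎

**Proof of Theorem 2(b) and (c).** In case (b), put $\delta=\varepsilon$ and let $K'(\cdot\mid s)$ be uniform on $\Lambda(s)$. In case (c), put $\delta=1/5$ and $K'=K_{\rm pad}$. In both cases,
$$P(y)\ge1-\delta\quad\Longrightarrow\quad\Delta_P(y)\le\varepsilon. \tag{9}$$
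In (b), this follows from $R_P(y)\ge P(y)$. In (c), condition (3) gives, for every $z$,
$$R_P(y)-R_P(z)\ge(1-r(z,y))\big(P(y)-4(1-P(y))\big)\ge0.$$

Let $\eta=1/(100M)$. If $C$ is large enough, the hypothesis on $k$ makes Lemma 6 applicable. Property 1 then gives $\log(100M)\le k\varepsilon^2/8$ in (b), and $\log(100M)\le k/40$ in (c). In both cases $e^{-\delta k/8}\le\eta$.

*The rule.* Say that $y$ dominates $s$ if at most $\delta k/2$ entries of $s$ differ from $y$. At most one output dominates a tuple. If one does, the rule returns it. The rule is thus unanimous.

Every other multiset has $T\ge2^{\delta k/2}\ge1/\eta$ orderings, by Lemma 7. Round each number $TK'(z\mid s)$ up or down to an integer, keeping the sum equal to $T$. Assign the label $z$ to that many orderings. This defines a deterministic rule $K$. In case (b), every label is either dominant or in $\Lambda(s)$, so it satisfies $\Delta_s(z)\le\varepsilon/2$.

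*Its population minimizer.* Fix $P$. Given the multiset of references, all orderings are equally likely. Therefore
$$\big|Q_K^P(z)-(c_z+\ell_z+b)\big|\le\eta,$$
where $c_z=\Pr[z\text{ dominates }S]$ and
$$\ell_z=\mathbb E\big[w(S)\,\mathbb I(z\in\Lambda(S),\ S\text{ undominated})\big].$$
In case (b), $w(s)=1/|\Lambda(s)|$ and $b=0$. In case (c), $w(s)=1/M$, and $b$ is the contribution of the uniform padding, which does not depend on $z$.

*Bad outputs have little mass.* Suppose $\Delta_P(z)>\varepsilon$. By (9), $P(z)<1-\delta$, so the Chernoff bound gives $c_z\le e^{-\delta k/8}\le\eta$. Property 4 gives $\ell_z\le e^{-k\varepsilon^2/8}\le\eta$ in (b), and $\ell_z\le e^{-160}/M\le\eta$ in (c). Hence $Q_K^P(z)\le b+3\eta$.

*Some output has more.* If $\sum_yc_y<1/4$, property 3 gives
$$\ell_{z_P}\ge\frac{3/5-1/4}M=35\eta.$$
Suppose instead that $\sum_yc_y\ge1/4$. A dominant $y$ occurs at least $0.9k$ times. Counting ordered pairs of references equal to $y$ gives
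$$c_y\cdot0.9k\,(0.9k-1)\le k^2P(y)^2,$$
so $c_y\le2P(y)^2$. It follows that
$$\tfrac14\le\sum_yc_y\le\sqrt{\max_yc_y}\ \sum_y\sqrt{c_y}\le\sqrt{2\max_yc_y}.$$
Thus some $c_y\ge1/32\ge35\eta$, because $M\ge12$.

In either case, some output has mass at least $b+34\eta$. No output with regret above $\varepsilon$ is therefore a mode. ∎

### A.3 Proof of Corollary 3

Suppose $k\le\kappa/2000$. Then
$$k(1+900k\varepsilon^2)\le\left(\frac1{2000}+\frac{900}{2000^2}\right)L\le\frac L{400\log4}.$$
Theorem 1 now gives $D^*\ge L/(400(1+900k\varepsilon^2))$.

For the matching upper bound, use the linear rule if $k\varepsilon^2<1280$. Otherwise use Theorem 2(a), noting that $\log k\le k\le L/(k\varepsilon^2)$. Both rules have defect $O(L\log V/(1+k\varepsilon^2))$.

Now suppose $k\ge C_V\kappa$. If $\kappa=L$, use the diagonal rule. Otherwise $1/\varepsilon^2\le\sqrt L/\varepsilon=\kappa$, and Theorem 2(c) applies with $C_V=O(\sqrt{\log V})$. ∎

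## B Examples

### B.1 Proof of Theorem 4

Identify the tags with $\pm1$, and put $\beta=1/(2L\tau)$ and $t=\tanh\beta$. Let $\bar y_i$ be the average of the references at position $i$. Then (1) becomes
$$K_\tau(z\mid s)=\prod_{i=1}^L\frac{1+z_i\tanh(\beta\bar y_i)}2. \tag{10}$$
For $\tau=0$, we read $\tanh(\beta v)$ as the sign of $v$, with value 0 at $v=0$. We will use the bound $t\ge\frac12\min\{\beta,1\}$.

Consider $k$ independent signs. Each of the first $j$ is forced to $+1$ with probability $1-e^{-x}$, and every unforced sign is fair. Let $\bar y$ be their average, and set $u_j(x)=\mathbb E\tanh(\beta\bar y)$.

Conditionally on the number of forced signs, this expectation is nondecreasing in that number, and it is zero when none is forced. Hence $0\le u_j(x)\le u_k(x)$.

**Lemma 8.** *There is an $x>0$ such that $u_k(x)-u_j(x)\ge t/40$ for all $j\le k/2$.*

*Proof.* Write $u=u_k$, $b=1-e^{-x}$ and $B=\min\{\beta,\sqrt k\}$. When $j=k$, all signs have mean $b$, and
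$$u(x)=\sum_{v>0}\big(\Pr[\bar y=v]-\Pr[\bar y=-v]\big)\tanh(\beta v).$$
The coefficients are nonnegative. Their sum is the total variation distance between $k$ independent signs of mean $b$ and $k$ of mean $-b$. These two laws have Bhattacharyya coefficient $(1-b^2)^{k/2}$, so the sum is at most $\sqrt{1-(1-b^2)^k}\le b\sqrt k$. Since $tv\le\tanh(\beta v)\le\min\{\beta v,1\}$ on $(0,1]$, we obtain
$$tb\le u(x)\le Bb\le Bx. \tag{11}$$

We next find $x_0$ with $u(x_0)\ge t/3$ and $Bx_0\le16t$.

- If $B\le8$, take $x_0=1$. The first inequality follows from (11). The second follows from $t\ge\frac12\min\{B,1\}\ge B/16$.
- If $B>8$, take $x_0=8/B$, so that $b\ge4/B$. Chebyshev's inequality gives $\Pr[\bar y<b/2]\le4/(kb^2)\le1/4$. Hence $u(x_0)\ge\frac34\tanh2-\frac14>\frac13$. Also $Bx_0=8\le16t$.

By (11), $u(x_0/128)\le t/8$. One of the seven doublings from $x_0/128$ to $x_0$ therefore satisfies
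$$u(x)-u(x/2)\ge\frac{t/3-t/8}7\ge\frac t{40}.$$

Finally, a Bernoulli$(1-e^{-x})$ variable is distributed as the maximum of two independent Bernoulli$(1-e^{-x/2})$ variables. For $j\le k/2$, it follows that $\mathrm{Bin}(j,1-e^{-x})$ is stochastically dominated by $\mathrm{Bin}(k,1-e^{-x/2})$. Thus $u_j(x)\le u(x/2)$. ∎

**Proof of Theorem 4.** By (10),
$$K_\tau(y\mid y,\dots,y)=\left(\frac{1+t}2\right)^L\le2^{-L}e^{\beta L},$$
which is the defect bound.

For the regret bound, note that $Lt\ge\frac14\min\{L,1/\tau\}$. The hypothesis therefore implies
$$\alpha^k>e^{-\alpha Lt/80}\qquad\text{and}\qquad\alpha L>1. \tag{12}$$

Split the positions into $\ell=\lceil\alpha L\rceil\le2\alpha L$ *noise* positions and $L-\ell$ *signal* positions. With $x$ from Lemma 8, define $P$ as a mixture of two annotators.

- With probability $1-\alpha$, all signal tags are $+1$, and the noise tags are independent fair signs.
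- With probability $\alpha$, all signal tags are $-1$, and the noise tags are independent signs of mean $1-e^{-x}$.

Let $J$ count the references from the second annotator. Given $J$, the expectation of (10) is a product distribution. Its signal tags have mean $\tanh(\beta(1-2J/k))$, and its noise tags have mean $u_J(x)$. Put
$$W=\left(\frac{1+t}2\right)^{L-\ell}\left(\frac{1+u_k(x)}2\right)^\ell.$$
The output with signal tags $-1$ and noise tags $+1$ has mass at least $\alpha^kW$, from the event $J=k$ alone.

Now let $z$ have at least $\alpha L$ signal tags equal to $+1$. If $J\le k/2$, Lemma 8 bounds its conditional mass by
$$W\left(\frac{1+u_J(x)}{1+u_k(x)}\right)^\ell\le W(1-t/80)^\ell\le We^{-\alpha Lt/80}.$$
If $J>k/2$, each signal tag $+1$ has probability at most $1/2$. The conditional mass is then at most
$$W(1+t)^{-\alpha L}\le We^{-\alpha Lt/2}.$$
By (12), $z$ is not a mode.

Every mode therefore has at least $(1-3\alpha)L$ signal tags equal to $-1$. Each of these costs $(1-2\alpha)/L$ in conditional reward. The regret is at least $(1-3\alpha)(1-2\alpha)\ge1-5\alpha$. ∎

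### B.2 Proof of Theorem 5

Let $\mathcal Y$ consist of the strings $z\in\{\pm1\}^L$, the pairs $(i,\pm1)$ for $1\le i\le L$, and one further output $\circ$. Set $r(y,y)=1$ and
$$r\big(z,(i,z_i)\big)=r\big((i,z_i),z\big)=\tfrac12,$$
and let all other rewards be zero. Off the diagonal, $1-r$ is symmetric and takes values in $\{1/2,1\}$, so it is a metric.

For a string $w$, let $P_w$ put mass $1/8$ on $\circ$ and spread the remaining mass uniformly over the pairs $(i,w_i)$. The conditional reward of a string is $7/16$ times its fraction of agreement with $w$. Every other output has conditional reward at most $1/4$. An output with regret at most $1/15$ must therefore be a string that differs from $w$ in at most $L/4$ positions.

Let $K$ be unanimous with regret at most $1/15$. Since $Q_K^{P_w}(\circ)\ge8^{-k}$, the mode also has mass at least $8^{-k}$. Draw $w$ uniformly, then $S\sim P_w^k$ and $Z\sim K(\cdot\mid S)$. With probability at least $8^{-k}$, the output $Z$ is a string within distance $L/4$ of $w$.

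We may assume $k\le L/8$. Given $S$ and $Z$, at least $7L/8$ coordinates of $w$ are unobserved and remain independent fair signs. Having at most $L/4$ disagreements among them requires a deviation of at least $3L/16$ from the mean. By Hoeffding's inequality,
$$8^{-k}\le e^{-9L/128}.$$
Hence $k\ge9L/(128\log8)\ge L/30$. ∎
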